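# Finite-sample optimal estimation of one or many ratios of normalizing constants: the SARIS-ENV algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SARIS algorithm of Guédon, Baey and Kuhn estimates a ratio of normalizing constants with the asymptotic variance $V^{opt}$ of optimal ratio importance sampling. We strengthen this limit theorem to a finite-sample bound that is uniform over all pairs of densities. With a modified proposal and data-driven step sizes, the error after $n$ iterations is at most $(1+o(1))\sqrt{2V^{opt}\log(5/\delta)/n}$ with probability $1-\delta$, where the $o(1)$ depends only on $n/\log(5/\delta)$. A small overlap $\Psi$ costs only $O(\log\log(1/\Psi))$ additional draws. For a vector of ratios, we obtain a sub-Gaussian bound that involves only first moments and has no explicit dependence on the number of ratios. Its variance factor is at most $\pi/2$ times that of the hardest single linear combination. Lower bounds for adaptive schemes that access the base measure only through draws show that the leading constant is exact and that none of the other terms can be removed.

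## 1 Introduction

Bayes factors, likelihood ratios in latent variable models and free energy differences are all obtained from ratios of intractable integrals. A decision is then often taken by comparing the estimate with a threshold. One therefore needs to know how many draws guarantee a given accuracy at a given confidence level, possibly for many ratios at once.

Bridge sampling (Meng and Wong, 1996) uses draws from the two densities, and its variance diverges as their overlap vanishes. Ratio importance sampling (Torrie and Valleau, 1977; Chen and Shao, 1997) uses a third density. Its optimal relative variance is at most 4, but the optimal proposal depends on the unknown ratio. Guédon, Baey and Kuhn (2024) removed this obstacle by stochastic approximation, and proved a central limit theorem with the optimal variance. Their result concerns one ratio and a fixed pair of densities. It does not say when the asymptotic regime begins, or whether another adaptive method could do better.

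This article answers these questions under the same exact sampling model. We enlarge the SARIS proposal so that it dominates the unknown optimal one, and call the resulting envelope algorithm SARIS-ENV. It satisfies the same limit theorem under weaker assumptions. It also satisfies a deviation inequality with the optimal constant, after a heating phase whose length is doubly logarithmic in the overlap. For several ratios, the classical optimal proposal can lose an unbounded factor at high confidence. We show that learning the norm used in the proposal gives the exact optimal constant.

Section 2 gives the setting and reviews earlier results. Section 3 describes the algorithms and their guarantees. Section 4 contains the lower bounds, and Section 5 concludes. All propositions are proved in the appendix.

## 2 Ratios of normalizing constants

### 2.1 Setting and objective

Let $\mu$ be a $\sigma$-finite measure on $\mathcal Z$, and let $f_0:\mathcal Z\to\mathbb R^q$ and $f_1:\mathcal Z\to(0,\infty)$. Write $c_i=\int f_i\,d\mu$ and $p_1=f_1/c_1$. The target is $r^*=c_0/c_1\in\mathbb R^q$.

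**Assumption 1.** The functions $f_0$ and $f_1$ are integrable, and $f_0$ is not almost everywhere equal to $r^*f_1$.

Let $\mathrm E_1$ denote expectation under $p_1$ and $\|\cdot\|$ the Euclidean norm. For a positive semidefinite matrix $B$, let $\|x\|_B=(x^TBx)^{1/2}$. With $\varphi=f_0/f_1$ and $\psi=\varphi-r^*$, define
$$D=\mathrm E_1\|\psi\|,\qquad w=\max_{\|v\|=1}\mathrm E_1|\langle v,\psi\rangle|,\qquad W=\max_{B\succeq0,\ \operatorname{tr}B\le1}\mathrm E_1\|\psi\|_B .$$
These quantities satisfy
$$0<w\le W\le\min\big(D,\sqrt{\pi/2}\,w\big).\tag{1}$$
The bound $\sqrt{\pi/2}\,w$ is the little Grothendieck inequality (see Pisier, 2012). It follows from $\|x\|_B=\sqrt{\pi/2}\,\mathrm E|\langle G,x\rangle|$ and $\mathrm E\|G\|\le1$ for $G\sim\mathcal N(0,B)$.

**Example 1 (one Bayes factor or likelihood ratio).** Let $q=1$, $f_0>0$ and $p_0=f_0/c_0$. This is the setting of Guédon et al. (2024). Here $D=W=w$, and
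$$D^2=V^{opt}:={r^*}^2\|p_0-p_1\|_1^2 .$$
The overlap is $\Psi=\int 2p_0p_1/(p_0+p_1)\,d\mu\in(0,1)$.

**Example 2 (many ratios).** If the coordinates of $f_0$ are the unnormalized posteriors of $q$ models, then $r^*$ lists their Bayes factors against a reference model. If $f_0=\varphi f_1$ for a given integrable $\varphi$, then $r^*$ is a vector of posterior expectations.

Throughout, $\delta\in(0,1)$ and $t=\log(5/\delta)$. The letter $C$ denotes absolute constants, which may change from line to line. They do not depend on $f_0,f_1,\mu,\mathcal Z$ or $q$.

### 2.2 State of the art

**Ratio importance sampling and SARIS.** In Example 1, the best fixed proposal is proportional to $|f_0-r^*f_1|$ and has asymptotic variance $V^{opt}$ (Chen and Shao, 1997). For $q>1$, the proposal $\|f_0-r^*f_1\|$ minimizes the trace of the asymptotic covariance, and the minimum is $D^2$ (see Llorente and Martino, 2025).

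Guédon et al. (2024, Proposition 4) draw from $|f_0-r_kf_1|$ and move $r_k$ by a deterministic step times a sign. They show that the averaged iterates have asymptotic variance $V^{opt}$ when every level set of $f_0/f_1$ is null. The first $n$ steps sum to $o(\sqrt n)$, so the time needed to approach $r^*$ is at least quadratic in the initial error. Branchini and Elvira (2025) target the same proposal with Markov chains and study the method numerically.

**Mixtures and fixed designs.** Self-adjusted mixtures (Tan, 2017; Predescu et al., 2021) handle several constants, with asymptotic guarantees for mixture proposals. Finite-sample results are known for fixed designs. Block and Shetty (2026) treat draws from one proposal. Micaletto (2026) shows that $O(t/(\Psi\eta^2))$ draws give bridge sampling a relative error $\eta$. He also treats several densities and proves local minimax lower bounds, up to constants, for fixed numbers of draws from each. Such designs need simpler samplers than SARIS, but pay for the overlap multiplicatively.

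**Normalized proposals.** If proposals with known normalizing constants are available, separate estimation of the integrals can approach zero variance (Rainforth et al., 2020; Owen, 2025). This uses knowledge of $\mu$ that neither the practical version of SARIS nor our algorithms use.

## 3 Stochastic approximation with an envelope proposal

### 3.1 Description of the SARIS-ENV algorithm

> **Algorithm 1 (SARIS-ENV).**
> Input: $r_0$, $\gamma_0>0$, and a non-decreasing sequence $b_k\ge1$.
> For $k=0,1,\dots$:
> 1. Choose a positive definite matrix $A_k$ from the past draws.
> 2. Draw $Z_{k+1}$ from the density proportional to $\tilde\pi_k=\|f_0-r_kf_1\|_{A_k}+b_k\gamma_kf_1$.
> 3. Compute $Y_{k+1}=\dfrac{f_1}{\tilde\pi_k}(Z_{k+1})$ and $H_{k+1}=\dfrac{f_0-r_kf_1}{\tilde\pi_k}(Z_{k+1})$.
> 4. Set $\gamma_{k+1}^{-1}=\gamma_k^{-1}+Y_{k+1}$ and $r_{k+1}=r_k+\gamma_{k+1}H_{k+1}$.

The *basic version* uses
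$$A_k=I,\qquad b_k=a^{1/3}(k+a)^{2/3},\qquad a=64t.$$

The added multiple of $f_1$ is a defensive component in the sense of Hesterberg (1995). Step sizes given by accumulated weights appear in self-healing umbrella sampling (Fort et al., 2017), and martingale arguments are standard in adaptive importance sampling (Delyon and Portier, 2018).

The point here is to tie the defensive weight to the step size. The rescaled error $M_k=(r_k-r^*)/\gamma_k$ is exactly a martingale. In the basic version, as long as $\|M_k\|\le b_k$, the function $\tilde\pi_k$ dominates $\|f_0-r^*f_1\|$, so the next increment of $M$ has norm at most 1. Bounded increments in turn keep $M_k$ below $b_k$ with high probability.

A uniform bound also needs initial values on the correct scale. The heating phase below combines the robust selection rule described by Hsu and Sabato (2016) with probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974). Given $r_0$, a *query at* $x\in\mathbb R$ draws $Z$ from the density proportional to $\|f_0-r_0f_1\|+e^xf_1$ and returns
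$$R=\frac{\|f_0-r_0f_1\|-e^xf_1}{\|f_0-r_0f_1\|+e^xf_1}(Z)\in[-1,1].$$

> **Algorithm 2 (heating).**
> Input: $\delta$ and any guess $\bar x\in\mathbb R$. Let $m=\lceil150t\rceil$ and $\alpha=1/20$.
> 1. Draw $m$ values of $\varphi(Z)$ with $Z\sim p_1$. Among the closed balls centred at one of these values and containing more than half of them, take a smallest. Call its centre $r_0$.
> 2. For $N=m,2m,4m,\dots$:
>    - Let $\nu_0$ be the Cauchy law with centre $\bar x$ and scale 1.
>    - For $i=1,\dots,N$, query at the median $x_i$ of $\nu_{i-1}$, obtain $R_i$, and set $\nu_i(dx)=\{1+\alpha R_i\operatorname{sgn}(x-x_i)\}\nu_{i-1}(dx)$.
>    - Make $N$ new queries at a median $\hat x$ of $x_1,\dots,x_N$. If their mean lies in $[-0.7,0.7]$, return $r_0$ and $\gamma_0=19e^{\hat x}/(32t)$.

In Example 1 no guess is needed. The *automatic choice* is $\bar x=\log\varphi(Z)$, for one draw $Z$ from the density proportional to $\sqrt{f_0f_1}$.

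### 3.2 Theoretical properties

Let $\Sigma=\mathrm E_1[\psi\psi^T/\|\psi\|]$, with the convention $0/0=0$. Its trace is $D$.

**Proposition 1.** *Under Assumption 1, for any $r_0$ and $\gamma_0>0$, the basic version satisfies $r_k\to r^*$ and $k\gamma_k\to D$ almost surely, and*
$$\sqrt k\,(r_k-r^*)\xrightarrow{d}\mathcal N(0,D\Sigma).$$

In Example 1 the limiting variance is $V^{opt}$. No averaging and no condition on level sets is needed. The next two results make the guarantee uniform.

**Proposition 2.** *Under Assumption 1, Algorithm 2 stops almost surely. Let $\ell=\log(2+|\bar x-\log D|)$. With probability at least $1-e^{-t}$, the algorithm uses at most $C(t+\ell)$ draws and its output satisfies*
$$\|r_0-r^*\|\le32t\gamma_0,\qquad\gamma_0\le150D/t.\tag{2}$$
*In Example 1 with the automatic choice, the same holds with $\ell=\log\log\frac1{\Psi(1-\Psi)}$.*

**Proposition 3.** *Under Assumption 1, run Algorithm 2 and then the basic version of Algorithm 1. For every $n\ge Ct$, with probability at least $1-\delta$, the conclusions of Proposition 2 hold and*
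$$\|r_n-r^*\|\le\gamma_n\big(\sqrt{2nt}+32t\big)\le\Big(1+C\Big(\frac tn\Big)^{1/3}\log\frac nt\Big)D\sqrt{\frac{2t}n}.\tag{3}$$
*On the same event, $\|r_k-r^*\|\le b_k\gamma_k$ for all $k\ge0$.*

Thus, in Example 1, for every $\varepsilon>0$ a relative error $\eta$ is reached with probability $1-\delta$ from
$$(2+\varepsilon)\frac{\|p_0-p_1\|_1^2}{\eta^2}\,t+C_\varepsilon t+C\log\log\frac1{\Psi(1-\Psi)}$$
draws in total, where $C_\varepsilon$ depends only on $\varepsilon$.

**Remark 1.** The middle term of (3) is computed during the run, so it is a valid confidence radius. The wider radius $b_k\gamma_k$ holds at all times and can be used in any stopping rule.

### 3.3 An extension for many ratios

For $q>1$, the bound (3) multiplies $\sqrt t$ by $D$, which may be much larger than $W$. We now adapt $A_k$ by matrix exponential weights (Tsuda et al., 2005). Subtracting the identity from the exponential avoids a factor $\log q$, as in the intrinsic-dimension bounds of Minsker (2017).

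Fix a horizon $n$ and $\varepsilon\in(0,1/4]$. The *matrix version* of Algorithm 1 uses
$$\rho=\frac1\varepsilon\Big(\frac1{\sqrt t}+2\sqrt{\frac{2t}n}\Big),\qquad b_k=b=\frac{3(1+\rho)\sqrt{2nt}}\varepsilon,$$
$$F_k=\exp\Big(\varepsilon\rho^2\sum_{j=1}^kH_jH_j^T\Big)-I,\qquad A_k=\rho^2I+\frac{F_k}{1+\rho^{-2}+\operatorname{tr}F_k}.$$
None of these choices involves $D$ or $W$.

**Proposition 4.** *Under Assumption 1, run Algorithm 2 and then the matrix version, with $n\ge C\varepsilon^{-8}t$. With probability at least $1-\delta$, the conclusions of Proposition 2 hold and*
$$\|r_n-r^*\|\le(1+11\varepsilon)\,W\sqrt{\frac{2t}n}+\frac{15D}\varepsilon\Big(\frac1{\sqrt n}+\frac tn\Big).\tag{4}$$

The number $w^2$ is the optimal variance for the hardest combination $\langle v,r^*\rangle$ with $\|v\|=1$, when the proposal is designed for that combination alone. By (1), the variance factor $W^2$ for the whole vector is at most $\pi/2$ times larger.

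The first two terms of (4) have the form of the sub-Gaussian bound of Lugosi and Mendelson (2019), with first moments in place of standard deviations. In particular, $\varphi$ may have infinite variance.

**Remark 2.** The gain over the proposal $\|f_0-r^*f_1\|$ is unbounded. Suppose that under $p_1$, $\psi$ equals each of $\pm e_j$ with probability $\beta_j/2$, where $\beta_1=q^{-1/2}$ and the other $\beta_j$ are equal. Then $D=1$ and $W^2\le\sum_j\beta_j^2\le2/q$, whereas $D\Sigma$ has the eigenvalue $q^{-1/2}$. For $t=q$ and large $n$, the $(1-\delta)$-quantile of the squared error is of order at least $\sqrt q/n$ with that proposal. With the matrix version it is $O(1/n)$.

## 4 Lower bounds for adaptive sampling schemes

If $f_0$, $f_1$ and $\mu$ are all treated as known, there is nothing to estimate. Following Kong et al. (2003) and Micaletto (2026), we treat $\mu$ as the unknown and write $r^*(\mu)$. We additionally allow the design to be adaptive.

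A *scheme with $n$ draws* knows $f_0$ and $f_1$. For $k=0,\dots,n-1$, it chooses any nonnegative function $\tilde\pi_k$ with finite positive integral, using the past draws and an independent random seed. It then receives $Z_{k+1}$ from the law $\pi_k\propto\tilde\pi_k\,d\mu$. Finally it returns any estimate $\hat r$. This covers bridge sampling, self-adjusted mixtures, SARIS with unnormalized proposals, and our algorithms with a cap on the heating length.

**Proposition 5.** *Let $(f_0,f_1,\mu)$ satisfy Assumption 1, let $D$ and $W$ be computed under $\mu$, and consider any scheme with $n$ draws.*

*(i) For $0<\lambda\le1/64$, there is a measure $\mu'$ with $|d\mu'/d\mu-1|\le8\lambda^{2/3}$ such that*
$$P_{\mu'}\big(\|\hat r-r^*(\mu')\|\ge\lambda W\big)\ge\tfrac12e^{-K-\sqrt{2K}},\qquad K=(1+C\lambda^{2/3})\frac{n\lambda^2}2 .$$

*(ii) If $n\ge q^2$, there is a measure $\mu'$ with $|d\mu'/d\mu-1|\le1/4$ such that*
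$$P_{\mu'}\Big(\|\hat r-r^*(\mu')\|\ge\frac D{46\sqrt n}\Big)\ge\frac18.$$

*In each case, the relative changes of $D$ and $W$ from $\mu$ to $\mu'$ are at most twice the stated bound on $|d\mu'/d\mu-1|$.*

Fix any problem and let $t\to\infty$ with $t/n\to0$. Part (i) and Proposition 4, with $\varepsilon\to0$ slowly, show that the local minimax $(1-\delta)$-quantile of the error is exactly
$$(1+o(1))\,W\sqrt{2\log(1/\delta)/n}.$$
In Example 1, taking $\lambda=x/\sqrt n$ with $x$ large shows that no scheme has a locally uniform centred Gaussian limit with variance below $V^{opt}$.

The factor $\pi/2$ cannot be improved either. If $\psi\sim\mathcal N(0,I_q)$, then $w^2=2/\pi$, while $W\ge\mathrm E\|\psi\|/\sqrt q\to1$ as $q\to\infty$.

The last proposition concerns the term $Dt/n$ and the heating cost.

**Proposition 6.** *(i) Let $0<u\le n$ and $q\ge(n/u)^2$. There are positive $f_0,f_1$ such that every scheme with $n$ draws has error at least $u/(4n)$, with probability at least $e^{-u}/4$, under some measure for which $D\le2$ and $W\le3u/n$.*

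*(ii) For every $N\ge2$, there are positive scalar $f_0,f_1$ and $N$ measures, all with $\Psi(1-\Psi)\ge4^{-N-2}$, with the following property. A scheme that achieves $|\hat r-r^*|\le D/4$ with probability at least $1/2$ under each of them needs at least $\log_2N-1$ draws.*

When $\sqrt n\ll u\ll n$, the terms $D/\sqrt n$ and $W\sqrt{u/n}$ in (i) are $o(u/n)$. Hence $Dt/n$ cannot be dropped from (4). By (ii), the doubly logarithmic cost in Proposition 2 has the optimal worst-case order.

## 5 Conclusion

The variance $V^{opt}$ governs the error uniformly over all pairs of densities, after a doubly logarithmic number of draws, and no adaptive scheme improves on it. For many ratios, the corresponding constant at high confidence is $W^2$, and a single recursion attains it.

As in the theory of Guédon et al. (2024), draws are assumed exact. We count them and do not address their cost, which can be high when the proposal is multimodal. The numerical constants have not been optimized, and we report no simulations. Markov chain sampling and non-Euclidean losses remain to be studied.

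## Appendix A Proofs

### A.1 Preliminary results

We use two concentration inequalities.

- **Azuma–Hoeffding.** For $N$ adapted variables in $[-1,1]$, their conditionally centred sum is at least $Nx$ with probability at most $e^{-Nx^2/2}$.
- **Pinelis (1994, Theorem 3.5).** A Euclidean martingale with increments of norm at most 1 satisfies $P(\max_{k\le n}\|M_k-M_0\|\ge x)\le2e^{-x^2/(2n)}$.

Write $\mathrm E^k$ for conditional expectation given the past at time $k$, and set
$$\kappa_k=b_k\gamma_k,\qquad M_k=\frac{r_k-r^*}{\gamma_k},\qquad X_{k+1}=\frac{f_0-r^*f_1}{\tilde\pi_k}(Z_{k+1}).$$
The updates of Algorithm 1 give
$$M_{k+1}-M_k=H_{k+1}+\gamma_kY_{k+1}M_k=X_{k+1}.\tag{A1}$$
Since $\int(f_0-r^*f_1)\,d\mu=0$, we have $\mathrm E^kX_{k+1}=0$. The inequality $\|\psi\|_{A_k}\le\|\varphi-r_k\|_{A_k}+\gamma_k\|M_k\|_{A_k}$ gives
$$\|X_{k+1}\|_{A_k}\le\max\big(1,\|M_k\|_{A_k}/b_k\big).\tag{A2}$$
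Moreover,
$$\|H_{k+1}\|_{A_k}\le1,\qquad0<Y_{k+1}\le\frac1{\kappa_k},\qquad\mathrm E^kY_{k+1}=\frac1{\mathrm E_1\|\varphi-r_k\|_{A_k}+\kappa_k}.\tag{A3}$$
Let $T=\inf\{k:\|M_k\|_{A_k}>b_k\}$.

**Lemma 1.** *Fix $r_0$ and $\gamma_0$, and suppose that $\mathrm E_1\|\psi\|_{A_k}\le\Delta$ for all $k$, for a constant $\Delta$. Let $u>0$ and $\Lambda_n=\sum_{k<n}(2+n/b_k)$. Outside an event of probability at most $e^{-u}$, $T\ge n$ implies*
$$\Delta/\gamma_n\ge n-4b_n\log_+(n\gamma_0/\Delta)-\sqrt{2u\Lambda_n}.$$

*Proof.* The sequence $s_k=\Delta/\gamma_k$ is increasing, and the claim is trivial if $s_n\ge n$. Put $\xi_{k+1}=(\Delta+2\kappa_k)Y_{k+1}$. If $k<T$ and $s_k<n$, then (A3) gives $\mathrm E^k\xi_{k+1}\ge1$ and $0\le\xi_{k+1}\le L_k:=2+n/b_k$. Hence, for $\theta>0$,
$$\mathrm E^ke^{-\theta\xi_{k+1}}\le\exp(-\theta+\theta^2L_k/2).$$
This is trivial if $\theta L_k\ge2$. Otherwise it follows from $e^{-\theta\xi}\le1-\theta\xi(1-\theta L_k/2)$ on $[0,L_k]$.

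Stop the associated exponential supermartingale when $k=T$ or $s_k\ge n$, and apply Markov's inequality with $\theta=\sqrt{2u/\Lambda_n}$. Outside an event of probability $e^{-u}$, the conditions $T\ge n$ and $s_n<n$ then imply
$$\sum_{k<n}\xi_{k+1}\ge n-\sqrt{2u\Lambda_n}.$$
On the other hand, $\xi_{k+1}=s_{k+1}-s_k+2b_ky_k$, where $y_k=\gamma_kY_{k+1}=s_{k+1}/s_k-1\in[0,1]$. Since $y\le2\log(1+y)$ on $[0,1]$, the sum is at most $s_n+4b_n\log(s_n/s_0)$. Bounding $s_n$ by $n$ in the logarithm proves the lemma. ∎

### A.2 Proof of Proposition 1

By (A1) and (A2),
$$\mathrm E\|M_{k+1}\|^2\le(1+b_k^{-2})\,\mathrm E\|M_k\|^2+1.$$
As $\sum b_k^{-2}<\infty$, we get $\mathrm E\|M_k\|^2=O(k)$. Doob's inequality gives $P(\max_{k\le2^j}\|M_k\|>2^{0.6j})=O(2^{-0.2j})$. By the Borel–Cantelli lemma, $\|M_k\|=o(b_k)$ almost surely.

Apply Lemma 1 to the algorithm restarted at a fixed time $k_0$, with $\Delta=D$ and $u=2\log n$. Since $\Lambda_n=O(n^{4/3})$, the Borel–Cantelli lemma gives $\limsup n\gamma_n\le D$ almost surely on the event $\{\|M_k\|\le b_k\text{ for all }k\ge k_0\}$. The union of these events has probability one. Therefore $\kappa_k\to0$, $r_k\to r^*$ and $\mathrm E^kY_{k+1}\to1/D$ almost surely.

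The martingale $\sum_k\gamma_k(Y_{k+1}-\mathrm E^kY_{k+1})$ has conditional variances at most $\gamma_k\mathrm E^kY_{k+1}/b_k=O(k^{-5/3})$, so it converges almost surely. Kronecker's lemma yields
$$\gamma_n\sum_{k<n}(Y_{k+1}-\mathrm E^kY_{k+1})\to0.$$
Since $\gamma_n\sum_{k<n}Y_{k+1}=1-\gamma_n/\gamma_0\to1$, it follows that $n\gamma_n\to D$.

Finally,
$$\mathrm E^k[X_{k+1}X_{k+1}^T]=\mathrm E^kY_{k+1}\cdot\mathrm E_1\frac{\psi\psi^T}{\|\varphi-r_k\|+\kappa_k}\longrightarrow\frac\Sigma D\quad\text{a.s.}$$
by dominated convergence, because the integrand eventually has norm at most $\|\psi\|$. The predictable bounds in (A2) form an almost surely bounded sequence, so the conditional Lindeberg condition holds. These are the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied in each direction. Thus $M_n/\sqrt n\to\mathcal N(0,\Sigma/D)$ in distribution. The identity $\sqrt n(r_n-r^*)=n\gamma_nM_n/\sqrt n$ concludes the proof. ∎

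### A.3 Proof of Proposition 2

*The centre.* By Markov's inequality, each value drawn in step 1 lies within $4D$ of $r^*$ with probability at least $3/4$. More than half of them do so, except with probability $e^{-m/8}\le e^{-18t}$. The selected ball then has radius at most $8D$ and contains one such value, so $\|r_0-r^*\|\le12D$. For $\Gamma=\mathrm E_1\|\varphi-r_0\|$, the Jensen and triangle inequalities give
$$\|r_0-r^*\|\le\Gamma,\qquad D/2\le\Gamma\le13D.\tag{A4}$$

*One bisection round.* A query at $x$ has mean $h(x)=\tanh((x^*-x)/2)$, where $x^*=\log\Gamma$. Let $J=[x^*-\alpha,x^*+\alpha]$ and $L=\log(1/\nu_0(J))$. The Cauchy density and (A4) give $L\le C\log(2+|\bar x-\log D|)$.

Put $a_i=\int\operatorname{sgn}(x-x_i)\,\nu_0(dx\mid J)$. If $x_i\notin J$, then $a_ih(x_i)=|h(x_i)|$. Otherwise $|h(x_i)|\le\alpha/2$. In both cases,
$$a_ih(x_i)\ge|h(x_i)|-\alpha.$$
Each $\nu_i$ is a probability measure, because $x_i$ is the median of $\nu_{i-1}$. Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give
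$$0\ge\log\nu_N(J)\ge-L+\alpha\sum_ia_iR_i-\alpha^2N.$$
Except with probability $e^{-N/800}$, we have $\sum_ia_i(R_i-h(x_i))\ge-\alpha N$. If $N\ge400L$, it follows that
$$\frac1N\sum_i|h(x_i)|\le3\alpha+\frac L{\alpha N}\le\frac15.$$
At least $3/5$ of the $x_i$ then lie in the interval $\{|h|\le1/2\}$, and so does $\hat x$. The final test accepts such a point except with probability $2e^{-N/50}$. These error probabilities tend to zero, and $L$ is finite for every $r_0$, so the algorithm stops almost surely.

*All rounds.* The algorithm has stopped by the first round with $N\ge\max(400L,2400t)$, except with probability $e^{-3t}+2e^{-48t}$. It has then used at most $C(t+\ell)$ draws.

The probability of ever accepting a point with $|h(\hat x)|>0.9$ is at most $\sum_{j\ge0}e^{-2^jm/50}\le2e^{-3t}$. If $|h(\hat x)|\le0.9$, then $\Gamma\le19e^{\hat x}\le361\Gamma$, and (A4) gives (2). The total failure probability is at most $4e^{-3t}$.

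*The automatic choice.* We have $\int\sqrt{p_0p_1}\,d\mu\ge\Psi$ and $\int_{\{p_0>yp_1\}}\sqrt{p_0p_1}\,d\mu\le y^{-1/2}$, and the same bound holds with $p_0$ and $p_1$ exchanged. Taking $y=e^{6t}/\Psi^2$ shows that, except with probability $2e^{-3t}$,
$$|\bar x-\log r^*|\le6t+2\log(1/\Psi).$$
The identity
$$1-\Psi=\frac12\int\frac{(p_0-p_1)^2}{p_0+p_1}\,d\mu\tag{A5}$$
gives $2(1-\Psi)\le D/r^*\le2$. Hence
$$\log(2+|\bar x-\log D|)\le Ct+\log\log\frac1{\Psi(1-\Psi)}.$$
Since $6e^{-3t}\le e^{-t}$, the proof is complete. ∎

### A.4 Proof of Proposition 3

Condition on a successful heating phase, so that $\|M_0\|\le a/2$. By (A2), the martingale $M_{k\wedge T}$ has increments of norm at most 1.

If $T+a\in[2^ja,2^{j+1}a)$, then $\|M_T-M_0\|\ge b_T/2\ge2^{2j/3}a/2$. Pinelis' inequality and $2^{j/3}\ge1+0.23j$ give
$$P(T<\infty)\le\sum_{j\ge0}2\exp(-4t\,2^{j/3})\le4e^{-4t}\le e^{-t}.$$
The event $T=\infty$ is the last claim of the proposition.

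Except with probability $2e^{-t}$, we also have $\|M_{n\wedge T}-M_0\|\le\sqrt{2nt}$. On $T=\infty$, this gives the first inequality of (3).

For $n\ge a$,
$$b_n\le Cn(t/n)^{1/3},\qquad\Lambda_n\le Cn(n/t)^{1/3},\qquad n\gamma_0/D\le150n/t.$$
Apply Lemma 1 with $\Delta=D$ and $u=t$. Outside a further event of probability $e^{-t}$,
$$D/\gamma_n\ge n\{1-C(t/n)^{1/3}\log(n/t)\}.$$
For $n/t$ above an absolute constant, this gives the second inequality. Including the heating phase, the failure probability is at most $5e^{-t}=\delta$. ∎

### A.5 Proof of Proposition 4

Condition on a successful heating phase. Put $\lambda=\sqrt{2t/n}$ and $\theta=\varepsilon\rho^2$. The definition of $\rho$ gives
$$\lambda/\rho\le\varepsilon/2,\qquad\rho^{-2}\le\varepsilon^2t,\qquad\theta\ge8t/(\varepsilon n).\tag{A6}$$

*Step 1: a deterministic bound in every direction.* Let $Q_k=\sum_{j\le k}H_jH_j^T$ and $\Phi_k=1+\rho^{-2}+\operatorname{tr}F_k$. For $H=H_{k+1}$, (A3) gives $\theta\|H\|^2\le\varepsilon$, so
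$$e^{\theta HH^T}\preceq I+(1+\varepsilon)\theta HH^T.$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $\Phi_k\ge\rho^{-2}$, it yields
$$\Phi_{k+1}\le\Phi_k+(1+\varepsilon)\theta\big(\|H\|^2+H^TF_kH\big)\le\Phi_k\big(1+(1+\varepsilon)\theta\|H\|_{A_k}^2\big)\le\Phi_ke^{(1+\varepsilon)\theta}.$$
Since $e^{\theta\lambda_{\max}(Q_n)}\le\Phi_n$, (A6) gives
$$\lambda_{\max}(Q_n)\le(1+\varepsilon)n+\theta^{-1}\log(1+\rho^{-2})\le(1+2\varepsilon)n.$$

Let $\tau=\inf\{k:\|M_k\|>3\sqrt{2nt}\}$. For $k<\tau$, both $\|M_k\|$ and $\|M_k\|_{A_k}$ are at most $\varepsilon b$. Thus $\tau\le T$, and (A1)–(A3) give
$$\|X_{k+1}\|\le1/\rho,\qquad\|X_{k+1}-H_{k+1}\|\le\varepsilon.$$
By Minkowski's inequality, every unit vector $v$ satisfies
$$\sum_{j\le n\wedge\tau}\langle v,X_j\rangle^2\le(1+2\varepsilon)^2n.\tag{A7}$$

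*Step 2: concentration of $M$.* We use Gaussian perturbations of the direction, following Catoni and Giulini (2018). Let $g(x)=\frac12x^2\mathbf 1_{|x|>\varepsilon}$. For every real $x$,
$$\exp\{x-(\tfrac12+\varepsilon)x^2\}\le1+x+g(x).$$
Indeed, $\log(1+x)\ge x-(\frac12+\varepsilon)x^2$ for $x\ge-\varepsilon$, and $e^x\le1+x+x^2/2$ for $x<-\varepsilon$. Hence, for each $u\in\mathbb R^q$, the variable
$$S(u)=\sum_{j\le n\wedge\tau}\Big\{\langle u,X_j\rangle-(\tfrac12+\varepsilon)\langle u,X_j\rangle^2-\mathrm E^{j-1}g(\langle u,X_j\rangle)\Big\}$$
satisfies $\mathrm Ee^{S(u)}\le1$.

Take $\sigma^2=1/(\varepsilon n)$. By Markov's inequality, $\int e^{S}\,d\mathcal N(0,\sigma^2I)\le e^t$ except with probability $e^{-t}$. On this event, a change of measure and Jensen's inequality give, for all unit vectors $v$ simultaneously,
$$\int S\,d\mathcal N(\lambda v,\sigma^2I)\le t+\frac{\lambda^2}{2\sigma^2}=(1+\varepsilon)t.$$
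If $\|x\|\le1/\rho$, then $|\lambda\langle v,x\rangle|\le\varepsilon/2$, and therefore $g(\langle u,x\rangle)\le2\langle u-\lambda v,x\rangle^2$. The Gaussian mean of this bound is at most $2\sigma^2/\rho^2$. Computing the other two means and using (A6) and (A7), we obtain
$$\lambda\langle v,M_{n\wedge\tau}-M_0\rangle\le(1+2\varepsilon)^3\frac{n\lambda^2}2+\frac{3n\sigma^2}{\rho^2}+(1+\varepsilon)t\le(2+14\varepsilon)t.$$
The condition on $n$ ensures that $\|M_0\|\le32t\le\varepsilon\sqrt{2nt}$. Hence
$$\|M_{n\wedge\tau}\|\le(1+8\varepsilon)\sqrt{2nt}\le3\sqrt{2nt}.$$
In particular $n<\tau\le T$.

*Step 3: the final step size.* The matrix $A_k-\rho^2I$ is positive semidefinite with trace at most 1. Lemma 1 therefore applies with $\Delta=W+\rho D$. For $n\ge t$ we have $\sqrt{t/n}\le\rho\le4/\varepsilon$, so
$$\sqrt{nt}\le b\le C\varepsilon^{-2}\sqrt{nt},\qquad n\gamma_0/\Delta\le150(n/t)^{3/2},\qquad\Lambda_n\le3n\sqrt{n/t}.$$
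Outside a further event of probability $e^{-t}$, and for $n\ge C\varepsilon^{-8}t$,
$$\frac\Delta{n\gamma_n}\ge1-C\varepsilon^{-2}\sqrt{\frac tn}\log\frac{en}t-C\Big(\frac tn\Big)^{1/4}\ge\frac1{1+\varepsilon}.$$
Consequently,
$$\|r_n-r^*\|=\gamma_n\|M_n\|\le(1+11\varepsilon)(W+\rho D)\lambda.$$
Since $\rho\lambda=\varepsilon^{-1}(\sqrt{2/n}+4t/n)$, this implies (4). The total failure probability is at most $3e^{-t}\le\delta$. ∎

### A.6 Proof of Proposition 5

Both parts use measures $d\mu'=(1+h)\,d\mu$ with $\mathrm E_1h=0$ and $|h|\le\kappa<1$. For these,
$$r^*(\mu')=r^*+\mathrm E_1[h\psi],\qquad\|r^*(\mu')-r^*\|\le\kappa w.$$
The triangle inequality and (1) show that $D$ and $W$ change by relative amounts at most $2\kappa$. Given the past, replacing $\mu$ by $\mu'$ multiplies the law $\pi_k$ by $(1+h)/(1+\pi_k(h))$.

*Part (i).* Let $\bar\pi=n^{-1}\sum_{k<n}\mathrm E_\mu\pi_k$ be the average design. We first find a bounded perturbation that moves $r^*$ but is hard to detect under $\bar\pi$.

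Let $B=\sum_j\beta_je_je_j^T$ attain the maximum defining $W$, with $(e_j)$ orthonormal and $\sum_j\beta_j=1$. For independent uniform signs $\sigma_j$, define
$$v=\sum_j\sqrt{\beta_j}\,\sigma_je_j,\qquad\zeta=\frac{\langle v,\psi\rangle}{\|\psi\|_B},\qquad g_0=\zeta\,\mathbf 1_{|\zeta|\le\lambda^{-1/3}}.$$
The vector $v$ has norm 1. Wherever $\|\psi\|_B>0$, averaging over the signs gives $\mathrm E\zeta^2=1$ and $\mathrm E\zeta^4\le3$, and hence $\mathrm E[g_0\zeta]\ge1-3\lambda^{2/3}$.

Put $J=\mathrm E_1[g_0\langle v,\psi\rangle]/W$ and $\chi=1-6\lambda^{2/3}\ge1/2$. The average of $2J-\bar\pi(g_0^2)$ over the signs is at least $\chi$. Fix signs for which $2J\ge\chi+\bar\pi(g_0^2)$. Then $J\ge1/4$ and $J^2\ge\chi\bar\pi(g_0^2)$, so $g=g_0/J$ satisfies
$$\langle v,\mathrm E_1[g\psi]\rangle=W,\qquad\bar\pi(g^2)\le1/\chi,\qquad|g|\le4\lambda^{-1/3}.$$

Let $\tilde g=g-\mathrm E_1g$ and $d\mu_\pm=(1\pm\lambda\tilde g)\,d\mu$. We may take $\kappa=8\lambda^{2/3}\le1/2$, and
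$$\langle v,r^*(\mu_\pm)-r^*\rangle=\pm\lambda W.$$
The log-likelihood ratios of the whole run with respect to $P_\mu$ are
$$L_\pm=\sum_{k<n}\big\{\log(1\pm\lambda\tilde g(Z_{k+1}))-\log(1\pm\lambda\pi_k(\tilde g))\big\}.$$
With $d_k=g(Z_{k+1})-\pi_k(g)$, Taylor's formula gives
$$L_\pm\ge N_\pm-\frac{\lambda^2}{2(1-\kappa)^2}\sum_{k<n}d_k^2,\qquad N_\pm=\sum_{k<n}\frac{\pm\lambda d_k}{1\pm\lambda\pi_k(\tilde g)}.$$
Under $P_\mu$, the $d_k$ are martingale differences and $\mathrm E\sum_kd_k^2\le n/\chi$. Put
$$K_0=\frac{n\lambda^2}{2\chi(1-\kappa)^2}\le K.$$
Then $\mathrm EN_\pm=0$ and $\mathrm EN_\pm^2\le2K_0$, so the negative part of each $N_\pm$ has mean at most $\sqrt{2K_0}/2$. Therefore $\mathrm E\min(L_+,L_-)\ge-K-\sqrt{2K}$.

For $\mathcal E=\{\langle v,\hat r-r^*\rangle\le0\}$, Jensen's inequality gives
$$P_{\mu_+}(\mathcal E)+P_{\mu_-}(\mathcal E^c)\ge\mathrm Ee^{\min(L_+,L_-)}\ge e^{-K-\sqrt{2K}}.$$
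On each of these two events, the error under the corresponding measure is at least $\lambda W$.

*Part (ii).* We use a weighted form of Assouad's argument (Tsybakov, 2009, Chapter 2). Diagonalize $\Sigma=\sum_js_je_je_j^T$. Let $\mathcal J=\{j:s_j\ge D/(2q)\}$ and $D'=\sum_{j\in\mathcal J}s_j\ge D/2$. Put $U=\psi/\|\psi\|-\mathrm E_1[\psi/\|\psi\|]$, so that $\|U\|\le2$. For $\sigma\in\{\pm1\}^{\mathcal J}$, set
$$u_j=\sqrt{\frac D{128ns_j}},\qquad u_\sigma=\sum_{j\in\mathcal J}\sigma_ju_je_j,\qquad d\mu_\sigma=(1+\langle u_\sigma,U\rangle)\,d\mu.$$
As $n\ge q^2$, we have $\|u_\sigma\|\le1/8$, so we may take $\kappa=1/4$. Also $r^*(\mu_\sigma)=r^*+\Sigma u_\sigma$.

Multiplying a law $\pi$ by a bounded positive function $R$ and renormalizing gives
$$\mathrm{KL}\big(\pi\,\|\,R\pi/\pi(R)\big)=\log\pi(R)-\pi(\log R)\le\pi(R-1-\log R).\tag{A8}$$
Let $\sigma^j$ be $\sigma$ with its $j$th sign flipped. The ratio $R=d\mu_{\sigma^j}/d\mu_\sigma$ is at least $3/5$, so
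$$R-1-\log R\le(R-1)^2\le8u_j^2\langle e_j,U\rangle^2.$$
The chain rule then gives, for every $\sigma$,
$$\sum_{j\in\mathcal J}\frac{s_j}{D'}\,\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le\frac D{16nD'}\sum_{k=1}^n\mathrm E_\sigma\|U(Z_k)\|^2\le\frac12.$$
By Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and Jensen's inequality, the same weighted average of the total variation distances is at most $1/2$.

Let $\hat\sigma_j$ be the sign of $\langle e_j,\hat r-r^*\rangle$, with ties broken arbitrarily, and let
$$\mathcal H=\sum_{j\in\mathcal J}\frac{s_j}{D'}\mathbf 1_{\hat\sigma_j\ne\sigma_j}\in[0,1].$$
The probabilities of misidentifying the $j$th sign under $\sigma$ and under $\sigma^j$ sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^j})$. The average of $\mathrm E_\sigma\mathcal H$ over $\sigma$ is thus at least $1/4$. Hence $P_\sigma(\mathcal H\ge1/8)\ge1/8$ for some $\sigma$. On that event,
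$$\|\hat r-r^*(\mu_\sigma)\|^2\ge\frac{DD'}{128n}\,\mathcal H\ge\frac{D^2}{2048n}.$$
Since $2048<46^2$, this proves (ii). ∎

### A.7 Proof of Proposition 6

*Part (i).* Take $\mathcal Z=\{\pm e_1,\dots,\pm e_q\}$, $f_1=1$, $f_0(z)=z+(2,\dots,2)$, and let $\mu$ be the uniform probability. Then $D=1$ and $W=q^{-1/2}$.

Choose a point $z_0$ whose mass under the average design $\bar\pi$ is at most $1/(2q)$. Let $\beta=u/n$, and obtain $\mu'$ from $\mu$ by adding mass $\beta$ at $z_0$. The target moves by the distance $\beta/(1+\beta)\ge\beta/2$. Under $\mu'$ we have $D\le2$ and $W\le q^{-1/2}+2\beta\le3\beta$.

By (A8) with $R=1+2q\beta\mathbf 1_{\{z_0\}}$,
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le2q\beta n\,\bar\pi(\{z_0\})\le u.$$
The Bretagnolle–Huber inequality states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Applying it to $\mathcal E=\{\|\hat r-r^*(\mu)\|\ge\beta/4\}$ proves the claim.

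*Part (ii).* Take $\mathcal Z=\{0,1\}$, $f_1=1$ and $f_0(z)=4^{-N}+z$. For $j=1,\dots,N$, let $\mu_j$ be the Bernoulli law with parameter $4^{-j}$. Then
$$r_j^*=4^{-N}+4^{-j},\qquad D_j=2\cdot4^{-j}(1-4^{-j}).$$
Both normalized laws give mass at least $4^{-j}$ to the point 1, so $\Psi\ge4^{-N}$. Moreover $\|p_0-p_1\|_1=D_j/r_j^*\ge3/4$. By (A5) and the Cauchy–Schwarz inequality, $1-\Psi\ge\|p_0-p_1\|_1^2/4\ge1/16$.

The $N$ intervals $[r_j^*-D_j/4,\,r_j^*+D_j/4]$ are disjoint. Given its seed, a scheme observes one of $2^n$ binary strings, and each string leads to an estimate in at most one interval. The $N$ success probabilities therefore sum to at most $2^n$. If each is at least $1/2$, then $N/2\le2^n$. ∎
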